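# Sharp Escape Times for Force-Controlled Nonholonomic Mobile Robots under an Energy-Type Control Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a force-controlled nonholonomic mobile robot with the control barrier function $h=h_0(x,y)-l_vv^2-l_\omega\omega^2$ of Wang, Han, and Wang. We determine how fast the robot can gain a small fixed clearance from a smooth wall while keeping $h\ge0$. A robot at rest on the wall with tangent heading cannot move under any such input. From states with $h\ge\epsilon$, the optimal worst-case time is of order $\ln(1/\epsilon)$, and an explicit Lipschitz feedback attains it. No time-invariant feedback that is $C^1$ up to the boundary of the safe set attains this order. For time-invariant feedback that is $C^2$ up to the boundary, the optimal order is $\epsilon^{-1/6}$ at a straight wall with affine $h_0$, $\epsilon^{-1/5}$ at a convex obstacle, and $\epsilon^{-1/3}$ at every other closed wall. Explicit $C^\infty$ feedbacks attain all three orders.

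## 1 Introduction

Control barrier functions (CBFs) turn a state constraint into an affine constraint on the input [1], which can be combined with a stability constraint in a quadratic program (QP) [2]. When the inputs are forces, a position constraint $h_0\ge0$ must first be extended to the velocities. A common extension subtracts a kinetic energy from $h_0$ [3,4].

Continuing the work in [5], Wang, Han, and Wang [6] use this construction for the force-controlled unicycle. They combine the CBF $h=h_0-l_vv^2-l_\omega\omega^2$ with a global control Lyapunov function to obtain safety and local asymptotic stability. They observe that the robot may stop at an obstacle, and suggest that further QP constraints may cure this [6, Remark 4]. It is therefore natural to ask how well *any* controller can perform inside their safe set.

Undesired equilibria of QP controllers are studied in [7,8], and equilibria caused by the coupling of body geometry with nonholonomic kinematics in [9]. Topological obstructions to safe feedback are given in [10,11]. Boundary points at which both Lie derivatives of a CBF vanish can make the minimum-norm controller discontinuous [12]. A reciprocal barrier that certifies the whole collision-free interior is constructed in [13]. The closest result is [14], where an auxiliary function is added to a safety filter to certify a finite residence time near the boundary of a non-strict CBF. To our knowledge, these works do not give lower bounds on such times for all controllers. Smooth safety filters are of independent interest [15], so we also ask what smoothness costs.

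In this paper, we determine the optimal order of the worst-case time needed to leave a thin layer along a wall, starting from $h\ge\epsilon$ and keeping $h\geq 0$.

| Controller | Straight wall, affine $h_0$ | Convex obstacle | Other closed wall |
|---|---|---|---|
| Arbitrary input | $\ln(1/\epsilon)$ | $\ln(1/\epsilon)$ | $\ln(1/\epsilon)$ |
| Lipschitz feedback | $\ln(1/\epsilon)$ | $\ln(1/\epsilon)$ | $\ln(1/\epsilon)$ |
| $C^2$ or $C^\infty$ feedback | $\epsilon^{-1/6}$ | $\epsilon^{-1/5}$ | $\epsilon^{-1/3}$ |

Feedback here is time-invariant, and its regularity is required up to the boundary of the safe set. Every entry is a matching pair of bounds. Thus, smooth feedback is exponentially slower than Lipschitz feedback, and the exponent depends only on the shape of the wall. We also identify exactly the states in the layer that cannot be left. No additional QP constraint can remove these equilibria while keeping the safe set invariant.

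A gap between Lipschitz and differentiable objects is known for storage functions [16]; the gap here concerns controllers. Our proofs use three classical tools: the Lyapunov–Perron integral equation [17], cross terms that make a dissipation inequality strict [18], and the test-function method for blow-up [19].

Section 2 introduces the model and the escape time. Section 3 contains the lower bounds and the controllers. Section 4 gives an example and two extensions, and Section 5 concludes.

## 2 Preliminaries on Safety-Critical Control

*Notation:* The Euclidean norm is $|\cdot|$. The letters $c$ and $L$ denote positive constants that may change from line to line, except in Lemma 1 and its proof. They never depend on $\epsilon$ or on the trajectory. We write $\mathbf e:=(\cos\theta,\sin\theta)$ and $\mathbf e^\perp:=(-\sin\theta,\cos\theta)$.

After the feedback transformation of the wheel torques in [6], the robot is
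$$\dot p=v\mathbf e,\qquad \dot\theta=\omega,\qquad \dot v=u_v,\qquad \dot\omega=u_\omega, \tag{1}$$
with position $p=(x,y)$. The CBF of [6, Proposition 2] and its safe set are
$$h:=h_0(p)-l_vv^2-l_\omega\omega^2,\qquad \mathcal C:=\{h\ge0\},\qquad l_v,l_\omega>0. \tag{2}$$

We assume that $h_0$ is $C^\infty$ and consider two kinds of wall $\Gamma$.

- A *closed wall* is a compact connected component of $\{h_0=0\}$ on which $\nabla h_0\ne0$.
- A *straight wall* is $\Gamma=\{y=0\}$ with $h_0=\nu y$ and $\nu>0$.

The curvature of $\Gamma$ is $\kappa:=\mathbf t^\top\nabla^2h_0\,\mathbf t/|\nabla h_0|$, where $\mathbf t$ is a unit tangent. A closed wall bounds a *convex obstacle* exactly when $\kappa\ge0$ on $\Gamma$, and then $\kappa>0$ somewhere. Every other closed wall, including the outer wall of any room, has a point with $\kappa<0$.

Let $U_\delta$ be the component of $\{0\le h_0<\delta\}$ that contains $\Gamma$, and let $\mathcal C_\delta$ consist of the states in $\mathcal C$ with $p\in U_\delta$. Fix $\delta_1\le1/2$ so small that the closure of $U_{\delta_1}$ lies in a tubular neighborhood of $\Gamma$ on which $\nabla h_0\neq0$. Throughout, $0<\epsilon<\delta\le\delta_1$.

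**Definition 1 (Safe feedback).** A *safe feedback* is a locally Lipschitz, time-invariant law $k$, defined on a neighborhood of $\mathcal C_\delta$, such that $\dot h\ge0$ at the points of $\mathcal C_\delta$ where $h=0$.

By Nagumo's theorem, this says exactly that solutions cannot leave $\mathcal C$ while $p\in U_\delta$.

**Definition 2 (Escape time).** For a trajectory in $\mathcal C$ that starts in $\mathcal C_\delta$, the *escape time* is the first time at which $h_0=\delta$, or $\infty$ if there is none. For a safe feedback $k$, let $T_k(\epsilon)$ be the supremum of the escape time over the initial states in $\mathcal C_\delta$ with $h\ge\epsilon$.

## 3 Problem Formulation and Main Results

The problem is to find the least possible growth of $T_k(\epsilon)$ as $\epsilon\to0$ with $\delta$ fixed. Define
$$a:=\sqrt{2l_v}\,v,\qquad b:=\sqrt{2l_\omega}\,\omega,\qquad s:=\frac{\nabla h_0\cdot\mathbf e}{\sqrt{2l_v}},$$
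$$K:=\frac{\mathbf e^\top\nabla^2h_0\,\mathbf e}{2l_v},\qquad N:=\frac{\nabla h_0\cdot\mathbf e^\perp}{2\sqrt{l_vl_\omega}},$$
and put $w:=(a,b)$ and $\xi:=(s,a,b)$. We parametrize the inputs by $F=(F_1,F_2)$ through
$$u_v=\frac{s-F_1}{\sqrt{2l_v}},\qquad u_\omega=-\frac{F_2}{\sqrt{2l_\omega}}.$$
Then $h=h_0-|w|^2/2$, and (1) gives
$$\dot h_0=sa,\qquad \dot s=Ka+Nb,\qquad \dot a=s-F_1,\qquad \dot b=-F_2,\qquad \dot h=w\cdot F. \tag{3}$$
On $\mathcal C_{\delta_1}$, the functions $s,K,N$ are bounded, their time derivatives are $O(|w|)$, and
$$N^2+s^2\ge c,\qquad |w|^2\le2h_0. \tag{4}$$

Let $Z:=\{h_0=0,\ \xi=0\}\cap\mathcal C_\delta$ be the set of states at rest on the wall with tangent heading. Let $K_\Gamma(p)$ be the value of $\kappa|\nabla h_0|/(2l_v)$ at the point of $\Gamma$ nearest to $p$. On $Z$ we have $N\neq0$ and $K=K_\Gamma$.

### 3.1 Lower bound for arbitrary inputs

**Theorem 1.** *There is $\Lambda>0$ such that the following holds for every locally integrable input that keeps the trajectory in $\mathcal C$.*

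*(i) A trajectory that starts in $Z$ is constant.*

*(ii) A trajectory that starts in $\mathcal C_\delta$ with $\xi=0$ and $h=\epsilon$ has escape time at least $\Lambda^{-1}\ln(\delta/\epsilon)$.*

*Proof.* Let $M:=h_0+s^2$. By (3) and (4), in $\mathcal C_\delta$,
$$|\dot M|=|s|\,|a+2Ka+2Nb|\le L|s|\sqrt{h_0}\le\Lambda M.$$
If $M(0)=0$, Gronwall's inequality gives $M\equiv0$. Then $w\equiv0$ by (4), which proves (i). In (ii), $M(0)=\epsilon$, while $M\ge\delta$ at the escape time. ∎

**Remark 1.** Theorem 1 covers discontinuous, time-varying, and hybrid controllers. It is consistent with the local stability result of [6], but shows that no controller that keeps $\mathcal C$ invariant can park the robot from all of $\mathcal C$. Since $\mathcal C_\delta\subset\{0\le h<\delta\}$, it also excludes a uniform bound on the residence time in a boundary layer of (2).

### 3.2 Lower bounds for differentiable feedback

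Define
$$\gamma:=\begin{cases}1/6 & \text{for a straight wall},\\ 1/5 & \text{for a closed wall that bounds a convex obstacle},\\ 1/3 & \text{for every other closed wall}.\end{cases}$$

**Theorem 2.** *Let $k$ be a safe feedback.*

*(i) If $k$ is $C^1$, then $T_k(\epsilon)/\ln(1/\epsilon)\to\infty$ as $\epsilon\to0$.*

*(ii) If $k$ is $C^2$, then there is $c>0$ such that $T_k(\epsilon)\ge c\,\epsilon^{-\gamma}$ for all small $\epsilon$.*

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 1 (Slow solutions).** *Consider a locally Lipschitz system in $(\tau,h,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^n$ with $\dot\xi=A\xi+f(\tau,h,\xi)$. Suppose that every eigenvalue of $A$ on the imaginary axis has algebraic multiplicity at most $m\ge1$. Suppose that, near the origin and for $h\ge0$,*
$$|\dot\tau|\le L|\xi|,\qquad |\dot h|\le L|\xi|(h+|\xi|). \tag{5}$$
*Fix a neighborhood of the origin. For all small $\epsilon$, some solution with $h(0)=\epsilon$ stays in this neighborhood, with $h>0$, on $[0,T]$, where $T$ is as follows.*

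*(a) If $|f|\le L(h+|\xi|^2+|\tau||\xi|)$, then $T=c\,\epsilon^{-1/(2m+1)}$ for some $c>0$.*

*(b) If $m=3$, $|f|\le L(h+|\xi|^2)$, and $|\dot h|\le L|\xi|(h+|\xi|^2)$, then $T=c\,\epsilon^{-1/6}$ for some $c>0$.*

*(c) If $|f|\le Lh+o(1)|\xi|$ as $(\tau,h,\xi)\to0$, then $T$ is any prescribed multiple of $\ln(1/\epsilon)$.*

*Proof of Theorem 2.* Fix a point of $Z$, and let $K_*,N_*$ be the values of $K,N$ there. Let $\tau$ be the arc length, measured from this point, of the projection of $p$ onto $\Gamma$. Since $\nabla h_0\ne0$ and $\partial s/\partial\theta\ne0$, the variables $(\tau,h,\xi)$ are smooth local coordinates.

Safety means that $w\cdot F(\tau,0,s,w)\ge0$ for all small $(\tau,s,w)$. Letting $w\to0$ along rays, we obtain
$$F(\tau,0,s,0)=0,\qquad D(\tau)+D(\tau)^\top\ge0,\qquad\text{where } D(\tau):=\partial_wF(\tau,0,0,0). \tag{6}$$
Hence $Z$ consists of equilibria, $F=O(h+|\xi|)$, and (5) holds. Write $D:=D(0)=[d_{ij}]$. The Jacobian of $\dot\xi$ with respect to $\xi$ at the origin is
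$$A=\begin{bmatrix}0&K_*&N_*\\1&-d_{11}&-d_{12}\\0&-d_{21}&-d_{22}\end{bmatrix}.$$
For $C^1$ feedback, $f:=\dot\xi-A\xi$ satisfies the hypothesis of Lemma 1(c). This proves (i).

For $C^2$ feedback, $F=D(\tau)w+O(h+|\xi|^2)$ and $D(\tau)=D+O(|\tau|)$, so Lemma 1(a) applies. It remains to bound $m$. Nonzero imaginary eigenvalues of a real $3\times3$ matrix are simple, and
$$\det(\lambda I-A)=\lambda^3+(\operatorname{tr}D)\lambda^2+(\det D-K_*)\lambda+N_*d_{21}-K_*d_{22}. \tag{7}$$
The inequality in (6) has two consequences.

- It gives $\det D\ge0$. Hence, if $K_*<0$, zero is at most a simple root of (7).
- If $\operatorname{tr}D=0$, then $D$ is skew-symmetric. Since $N_*\neq0$, zero is therefore a triple root only if $D=0$ and $K_*=0$.

If $\kappa<0$ somewhere, we place the base point there and take $m=1$. For a convex obstacle, we place it where $\kappa>0$ and take $m=2$. This gives the exponents $1/3$ and $1/5$.

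For a straight wall, if $D\ne0$ at some point of $Z$, we again take $m=2$ and obtain a bound stronger than the one claimed. Otherwise $D(\tau)\equiv0$, so $F=O(h+|\xi|^2)$. Moreover, $K\equiv0$ and $N=N_*+O(s^2)$. Lemma 1(b) then applies. ∎

**Remark 2.** The proof is local, so it also applies to feedback written in the polar coordinates of [6]. If the target lies outside the closure of $U_\delta$, Theorems 1 and 2 bound the parking time from below. The slow solutions of Theorem 2 need not start at rest. Feedback that is smooth only in the interior of $\mathcal C$ is covered by Theorem 1 but not by Theorem 2.

### 3.3 Safety-critical control design

We now attain the lower bounds. Let $\bar N:=N/(N^2+s^2)$. By (4), this function is smooth and $N\bar N=1+O(s^2)$. For a gain $d>0$, consider
$$F_1=da,\qquad F_2=\beta\,(b+\bar NKa)-\bar N\,\Pi, \tag{8}$$
with the following three choices:
$$k_{\rm Lip}:\ \beta=1,\ \Pi=h+|a|;\qquad k_3:\ \beta=1,\ \Pi=h;\qquad k_5:\ \beta=K_\Gamma/d,\ \Pi=h.$$
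For the straight wall, let
$$k_6:\qquad u_v=\frac{\nu\sin\theta}{2l_v}-v\omega,\qquad u_\omega=\frac{h_0}{l_\omega}-\omega^2. \tag{9}$$
The law $k_{\rm Lip}$ is Lipschitz, and the other three are $C^\infty$. The laws $k_3$, $k_5$, and $k_6$ give (7) a simple, double, and triple zero root, respectively.

**Theorem 3.** *Let $d$ be sufficiently large, and let $\alpha_0>0$. For all sufficiently small $\delta$, each feedback below is safe, satisfies $\dot h\ge-\alpha_0h$ on $\mathcal C_\delta$, and obeys the stated bound.*

*(i) For every wall, $T_{k_{\rm Lip}}(\epsilon)\le L\ln(1/\epsilon)$. Moreover, every state in $\mathcal C_\delta\setminus Z$ has finite escape time.*

*(ii) For every closed wall, $T_{k_3}(\epsilon)\le L\epsilon^{-1/3}$.*

*(iii) For a convex obstacle, $T_{k_5}(\epsilon)\le L\epsilon^{-1/5}$.*

*(iv) For a straight wall, $T_{k_6}(\epsilon)\le L\epsilon^{-1/6}$.*

*Proof.* See Appendix B. ∎

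Theorems 1–3 establish the table in Section 1. They also show that $Z$ is exactly the set of states in $\mathcal C_\delta$ from which escape is impossible.

**Remark 3.** The laws (8) and (9) are escape laws. We do not claim that they park the robot.

## 4 Example and Extensions

### 4.1 A circular obstacle

The simulation in [6] uses $h_0=40((x+2)^2+y^2-0.3^2)$ and $l_v=l_\omega=1$. Here $K\equiv K_\Gamma=40$. The state $(x,y,\theta,v,\omega)=(-2,0.3,0,0,0)$ belongs to the safe set, yet no input that keeps $h\ge0$ can move it. The optimal order for smooth feedback is $\epsilon^{-1/5}$. If $h_0$ is replaced by $-h_0$, so that the same circle encloses the robot, the optimal order becomes $\epsilon^{-1/3}$.

### 4.2 Other vehicles

The immobile states and a power-law lower bound persist for general driftless kinematics. We do not claim that the exponent below is sharp.

**Proposition 1.** *Consider $\dot q=g(q)w$, $\dot w=u$, with $q\in\mathbb R^n$, $w\in\mathbb R^r$, and $h=h_0(q)-|w|^2/2$, where $g$ and $h_0$ are smooth. Suppose that*
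$$h_0(q_*)=0,\qquad \nabla h_0(q_*)\ne0,\qquad g(q_*)^\top\nabla h_0(q_*)=0.$$
*Then no input that keeps $h\ge0$ can move the system from $(q_*,0)$. Moreover, fix a neighborhood of $(q_*,0)$ and a time-invariant $C^2$ feedback that keeps $\{h\ge0\}$ invariant. For all small $\epsilon$, some solution with $h(0)=\epsilon$ stays in that neighborhood for a time at least $c\,\epsilon^{-1/(2n+2r-1)}$.*

*Proof.* Put $s:=g^\top\nabla h_0$. Near $q_*$, we have $\dot h_0=s\cdot w$ and $\dot s=O(|w|)$. The proof of Theorem 1 therefore applies to $M=h_0+|s|^2$.

Next, write $u=s-F$, so that $\dot h=w\cdot F$. Use local coordinates $(h,\xi)$, where $\xi$ consists of $w$ and $n-1$ suitable components of $q-q_*$. As in (6), $F$ vanishes at the origin, which is thus an equilibrium. Apply Lemma 1(a) with $\tau\equiv0$ and $m=n+r-1$. ∎

### 4.3 Removing the angular term

The delays above are caused by the term $l_\omega\omega^2$, which prevents turning in place at the wall.

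**Proposition 2.** *The feedback $\dot a=s-a$, $\dot\omega=1-\omega$ makes $\hat h:=h_0-l_vv^2$ nondecreasing. If $\delta$ is small, it takes every state in $\mathcal C_\delta$ to $\{h_0=\delta\}$ within unit time.*

*Proof.* The derivative of $\hat h$ is $a^2$. Suppose that $p\in U_\delta$ on $[0,1]$. Then $|a|\le\sqrt{2\delta}$, and
$$p(t)=p(0)+O(\sqrt\delta),\qquad \theta(t)=\theta(0)+\vartheta(t)+O(\sqrt\delta),$$
where $\vartheta(t):=t-1+e^{-t}$. Integrating $s=\dot a+a$ over $J=[0,\frac12]$ and $J=[\frac12,1]$ gives
$$\nabla h_0(p(0))\cdot\int_J\mathbf e\big(\theta(0)+\vartheta(t)\big)\,dt=O(\sqrt\delta).$$
Up to a common rotation, the two integrals are fixed vectors. They are linearly independent because $\vartheta$ is strictly increasing with values in $[0,1)$. Hence $|\nabla h_0(p(0))|=O(\sqrt\delta)$, which is false for small $\delta$. ∎

## 5 Conclusions

For the barrier of [6], the states at rest on a wall with tangent heading cannot be left by any safe controller. With initial margin $\epsilon$, the best worst-case escape time is logarithmic in $1/\epsilon$ for Lipschitz feedback. For feedback that is $C^2$ up to the boundary, it is a power law with exponent $1/6$, $1/5$, or $1/3$, according to the shape of the wall. A uniformly bounded escape time requires a different safe set, and dropping the angular term is enough. The optimal constants and the exact orders for $C^{1,\beta}$ feedback with $0<\beta<1$ remain open.

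## Appendix A: Proof of Lemma 1

Let $P$ be the spectral projection of $A$ onto the eigenvalues with positive real part. For a continuous function $f$ on $[0,T]$, define
$$(\mathcal Gf)(t):=\int_0^te^{A(t-\sigma)}(I-P)f(\sigma)\,d\sigma-\int_t^Te^{A(t-\sigma)}Pf(\sigma)\,d\sigma.$$
Then $\frac d{dt}\mathcal Gf=A\mathcal Gf+f$. For $t\ge0$, the norm of $e^{At}(I-P)$ is $O((1+t)^{m-1})$, and that of $e^{-At}P$ decays exponentially. Hence there is $L_1$ such that
$$\sup|\mathcal Gf|\le L_1T^m\sup|f|\qquad\text{for all }T\ge1. \tag{10}$$

On continuous paths $(\tau,h,\xi)$, consider the map
$$\Phi(\tau,h,\xi):=\Big(\int_0^t\dot\tau,\ \ \epsilon+\int_0^t\dot h,\ \ \mathcal Gf\Big),$$
where $\dot\tau$, $\dot h$, and $f$ denote the right-hand sides of the system evaluated along the path. This map is continuous and compact. A fixed point is a solution with $h(0)=\epsilon$. By Schauder's theorem, it suffices to find a closed, bounded, convex set of paths that $\Phi$ maps into itself, with values tending to the origin as $\epsilon\to0$.

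For (a) and (b), let $R:=2LL_1\epsilon T^m$ and take the set
$$|\tau|\le LTR,\qquad |h-\epsilon|\le\epsilon/2,\qquad |\xi|\le R.$$
In both cases, $TR\to0$ as $\epsilon\to0$. The bound on $\tau$ is preserved by (5).

In case (a), $TR^2=4L^2L_1^2c^{2m+1}\epsilon$. For small $c$ and then small $\epsilon$,
$$|f|\le L\big(\tfrac32\epsilon+R^2+LTR^2\big)\le2L\epsilon,\qquad T|\dot h|\le LTR\big(\tfrac32\epsilon+R\big)\le\epsilon/2.$$

In case (b), $R^2=4L^2L_1^2c^6\epsilon$. For small $c$ and then small $\epsilon$,
$$|f|\le L\big(\tfrac32\epsilon+R^2\big)\le2L\epsilon,\qquad T|\dot h|\le LTR\big(\tfrac32\epsilon+R^2\big)\le\epsilon/2.$$
In both cases, (10) gives $|\mathcal Gf|\le R$, so the set is invariant.

For (c), fix $\eta>0$ smaller than every positive real part of an eigenvalue of $A$. There is $L_\eta$, independent of $T$, such that
$$\sup e^{-\eta t}|\mathcal Gf|\le L_\eta\sup e^{-\eta t}|f|.$$
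Near the origin, $|f|\le Lh+|\xi|/(2L_\eta)$. Let $T:=\ln(1/\epsilon)/(3\eta)$ and take the set
$$|\tau|\le\epsilon^{1/2},\qquad |h-\epsilon|\le\epsilon/2,\qquad |\xi(t)|\le3LL_\eta\,\epsilon\,e^{\eta t}.$$
The last bound is preserved by the two preceding inequalities. Since $|\xi|=O(\epsilon^{2/3})$, the increments of $\tau$ and $h$ are $O(T\epsilon^{2/3})$ and $O(T\epsilon^{4/3})$. The first two bounds are therefore preserved for small $\epsilon$. Finally, $\eta$ can be taken arbitrarily small. ∎

## Appendix B: Proof of Theorem 3

We fix $d$ first and choose $\delta$ last. The constants below do not depend on $\delta$. Put $Q:=|\xi|^2+h^2$.

### B.1 Common estimates

Under (8),
$$\dot h=da^2+\beta b^2+\beta\bar NKab-\bar Nb\,\Pi.$$
For large $d$ we have $0\le\beta\le1$; for $k_5$, this uses $\kappa\ge0$. Completing the square in $b$ gives, for large $d$,
$$\dot h\ge a^2-L|b|h. \tag{11}$$
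When $\beta=1$, the term $b^2/2$ can be added to the right-hand side. Under (9), direct substitution gives
$$\dot h=-2\omega h. \tag{12}$$
Since $|w|\le\sqrt{2\delta}$, all four laws are safe and satisfy $\dot h\ge-\alpha_0h$ for small $\delta$.

Consider a solution with $h(0)\ge\epsilon$ that stays in $\mathcal C_\delta$ on $[0,\ell+1]$. It suffices to bound $\ell$. For all four laws, $F_1$ and $\dot s$ are $O(\sqrt\delta)$. Hence, for $t\le\ell$,
$$s(t)=\int_t^{t+1}s\,d\sigma+O(\sqrt\delta)=a(t+1)-a(t)+O(\sqrt\delta)=O(\sqrt\delta).$$
Together with (4), this shows that
$$|\xi|+h\le L\sqrt\delta,\qquad N^2\ge c\qquad\text{on }[0,\ell]. \tag{13}$$

Under (8), $N\dot b=-\beta\dot s+\Pi+O(s^2)$. Since $\dot\beta$ and $\dot N$ are $O(|w|)$, the function $\zeta:=\beta s+Nb$ satisfies
$$\dot\zeta=\Pi+O(Q). \tag{14}$$
For $k_5$ there is a second identity. Let $\zeta_1:=s+\beta a$. Then
$$\dot\zeta_1=\zeta+(K-K_\Gamma)a+\dot\beta a.$$
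The smooth function $K-K_\Gamma$ vanishes where $s=h_0=0$, and the differentials of $s$ and $h_0$ are independent there. It is therefore $O(|s|+h_0)$. As $h_0=h+|w|^2/2$, we obtain
$$\dot\zeta_1=\zeta+O(Q). \tag{15}$$

### B.2 Proof of (i)

Almost everywhere,
$$\tfrac d{dt}|b|\le-|b|+L(|a|+h),\qquad \tfrac d{dt}|s-da|\le-d|s-da|+L(|a|+|b|).$$
Let $Y:=\zeta-\mu|b|-\mu^2|s-da|$ with $\mu>0$ small. By (14), $\dot Y\ge c(|\xi|+h)-LQ$. By (13), for small $\delta$,
$$\dot Y\ge c(|\xi|+h),\qquad |Y|\le L|\xi|\le L.$$
It follows that $\int_0^\ell|b|\,dt\le L$, and then (11) gives $h\ge c\epsilon$ on $[0,\ell]$. Thus $\dot Y\ge c(|Y|+\epsilon)$, and
$$\ell\le L\int_{-L}^{L}\frac{dY}{|Y|+\epsilon}\le L\ln(1/\epsilon).$$

Finally, suppose that $h\equiv0$ on an initial time interval. The strengthened form of (11) gives $w\equiv0$ there, and then $s=\dot a+da\equiv0$. So a solution that starts outside $Z$ acquires $h>0$ and then escapes.

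### B.3 Proof of (ii) and (iii)

Let $m=1$ for $k_3$ and $m=2$ for $k_5$.

*Step 1: Two increasing functions.* By (3) and (13),
$$\tfrac d{dt}(sa)\ge\tfrac34s^2-La^2-L|ab|,\qquad \tfrac d{dt}(Nsb)\ge cb^2-L(s^2+a^2+h^2).$$
Thus, for a small $\mu_0>0$, the function $G:=sa+\mu_0Nsb$ satisfies
$$\dot G\ge c_1Q-L_1(a^2+h^2)$$
with fixed positive constants $c_1,L_1$. Put $\mu:=1/(2L_1)$. By (11) and Young's inequality,
$$\dot h\ge a^2-\tfrac14\mu c_1Q-L_2h^2$$
for some $L_2$. Also, (13), (14), and $|\dot h|\le LQ$ give
$$\tfrac d{dt}(h\zeta)=h^2+O(\sqrt\delta\,Q).$$
Define
$$S:=\mu G+(L_2+1)h\zeta,\qquad E_j:=h+jS,\quad j=1,2.$$
Adding the last three estimates, we obtain, for small $\delta$,
$$\dot E_j\ge\tfrac12\mu c_1Q,\qquad |S|\le LQ. \tag{16}$$

*Step 2: The initial transient.* Let $t_1$ be the supremum of the times in $[0,\ell]$ at which $E_2<0$, with $t_1=0$ if there are none. On $[0,t_1)$,
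$$|E_2|+h=-2S\le LQ,\qquad\text{so}\qquad \tfrac d{dt}|E_2|\le-c(|E_2|+h). \tag{17}$$
Hence $\int_t^{t_1}Q\le L|E_2(t)|\le Le^{-ct}$. The Cauchy–Schwarz inequality on unit intervals yields $\int_0^{t_1}\sqrt Q\le L$. By (11), $h\ge c\epsilon$ on $[0,t_1]$. Substituting this into (17) gives $t_1\le L\ln(1/\epsilon)$.

If $t_1=\ell$, we are done. Otherwise $E_2(t_1)\geq0$, and so
$$E_1(t_1)=\tfrac12\big(h+E_2\big)(t_1)\ge c\epsilon.$$

*Step 3: The doubling time of $E_1$.* Let $J\subset[t_1,\ell]$ be an interval of length $\lambda\ge1$ on which $\varrho\le E_1\le2\varrho$. By (16),
$$\int_JQ\le L\varrho,\qquad\text{hence}\qquad\int_J|\xi|\le L\sqrt{\lambda\varrho}.$$
Let $\chi\ge0$ be a fixed smooth bump function, rescaled to have compact support in the interior of $J$, with $\int\chi=\lambda$. Its $j$th derivative is $O(\lambda^{-j})$. Integrate by parts once using (14) and, if $m=2$, once more using (15). Since $\zeta$ and $\zeta_1$ are $O(|\xi|)$,
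$$\lambda\varrho\le\int\chi E_1\le\int\chi h+L\varrho\le L\lambda^{-m}\int_J|\xi|+L\varrho\le L\lambda^{1/2-m}\varrho^{1/2}+L\varrho.$$
Thus either $\lambda\le L$ or $\lambda^{2m+1}\le L/\varrho$. Because $E_1$ is bounded, both cases give
$$\lambda\le L\varrho^{-1/(2m+1)}.$$
The same bound holds trivially for $\lambda<1$.

The function $E_1$ is nondecreasing. Summing over the levels $\varrho=2^ic\epsilon$, $i\ge0$, gives $\ell-t_1\le L\epsilon^{-1/(2m+1)}$. This proves (ii) and (iii).

### B.4 Proof of (iv)

By (13) and continuity, there is an integer $j$ such that $\phi:=\theta-j\pi$ satisfies $|\phi|\le1/2$ on $[0,\ell]$. By (12), $he^{2\phi}$ is constant, so $h\ge e^{-2}\epsilon$.

Put $V:=(-1)^je^\phi v$. From (9),
$$\dot V=\frac{\nu}{2l_v}e^\phi\sin\phi,\qquad \dot\omega=\frac{h+l_vv^2}{l_\omega}\ge c(\epsilon+V^2).$$
Differentiating twice more, and using $\sin\phi+\cos\phi\ge c$,
$$\dddot V=\frac{\nu e^\phi}{2l_v}\Big[(\sin\phi+\cos\phi)\,\dot\omega+2\omega^2\cos\phi\Big]\ge c_2(\epsilon+V^2)$$
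for a fixed $c_2>0$.

Let $\chi(t):=\chi_0(t/\ell)^6$, where $\chi_0\ge0$ is a fixed nonzero smooth function with compact support in $(0,1)$. Then $|\dddot\chi|\le L\ell^{-3}\sqrt\chi$. Three integrations by parts and Young's inequality give
$$c_2\int\chi(\epsilon+V^2)\le\int|\dddot\chi|\,|V|\le c_2\int\chi V^2+L\ell^{-5}.$$
Hence $\epsilon\ell\le L\ell^{-5}$, that is, $\ell\le L\epsilon^{-1/6}$. ∎
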